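\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{tcolorbox}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cU}{\mathcal{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\GF}{\mathbb{F}_2}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\zero}{\mathbf{0}}

\title{Short Proofs and Optimal Sampling for Rank-1 Tensor Completion via a Union Bound}
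\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gomez-Leos and L\'opez proved that Gauss-Jordan elimination completes a rank-1 tensor in
$\otimes_{i=1}^N\R^d$ with nonzero entries from $O((dN)^2\log d)$ uniform samples, and that every
estimator needs $\Omega(d\log dN)$ samples. We give a short, self-contained proof of their theorem
that strengthens both bounds. Both halves rest on one fact: two distinct rank-1 sign tensors
disagree on at least a $1/d$ fraction of their entries.

With one further step, the argument shows that the sample complexity is $\Theta(dN+d\log d)$ for
all $d\ge2$ and $N\ge1$, which answers a question of theirs.
\end{abstract}

\section{Introduction}
In tensor completion, as in matrix completion, one sees a few entries of an array and must infer
the others. This requires some structure, and the most basic one is rank one. A tensor
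$\cU\in\otimes_{i=1}^N\R^d$ is rank-1 if, for some $\bu_1,\dots,\bu_N\in\R^d$,
\begin{equation}\label{eqn:rank1}
  \cU_i=(\bu_1)_{i_1}(\bu_2)_{i_2}\cdots(\bu_N)_{i_N}
  \qquad\text{for all } i=(i_1,\dots,i_N)\in[d]^N .
\end{equation}
Gomez-Leos and L\'opez~\cite{GL24} asked how many samples and how much time the following task takes.

\begin{tcolorbox}[colframe=black,colback=white,sharp corners]
\textbf{Problem:} Rank-1 Completion

\textbf{Input:} Independent uniform indices from $[d]^N$, with the entries of an unknown rank-1
tensor $\cU$ at those indices

\textbf{Output:} An entry oracle for a tensor $\hat\cU$ such that $\PP(\hat\cU=\cU)\ge2/3$
\end{tcolorbox}

Their main theorem gives upper and lower bounds when $\cU$ has no zero entry. Our aim is to prove it
more simply. The simpler proof also leads to the right order of growth.

\begin{theorem}[informal version of Theorems~\ref{thm:main} and~\ref{thm:sharp}]
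For tensors with nonzero entries, $\Theta(dN+d\log d)$ samples are necessary and sufficient for
\textbf{Rank-1 Completion}, and Gauss-Jordan elimination attains this bound.
\end{theorem}

\paragraph{Prior Work}
Taking signs and logarithms turns~\eqref{eqn:rank1} into one linear system over $\GF$ and one over
$\R$. This reduction and the resulting algorithm are from~\cite{SSZ20,GL24}. Cifuentes and
Li~\cite[Proposition~1]{CL25} normalize the factors as we do, and note that the rank over $\GF$
alone decides whether a completion is unique. For other work on fixed sets of observed entries,
see~\cite{KKKR17,ZDN26}.

For random entries, the upper bound in~\cite{GL24} computes the rank of the coefficient matrix over
both fields, and then counts the paths of a Markov chain on subspaces of its row space. The lower
bound there analyzes a coupon collector with $N$ urns by iterating Hoeffding's lemma. Our proof
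needs none of these steps. We keep from~\cite{GL24} the algorithm, the passage from $\GF$ to $\R$,
and the use of random signs and unobserved slices in the lower bound. Our
Lemma~\ref{lem:distance} is a dual form of their Claim~4.1, with a direct proof.

When $N$ is fixed, the order $d\log d$ is already known. Hamaguchi and Tanigawa~\cite{HT24} use
rigidity theory to show that $(1+o(1))d\log d$ random entries determine a generic tensor of fixed
order $N\ge3$ and fixed rank. Stephan and Zhu~\cite{SZ24} recover the signs of a symmetric rank-1
tensor by appealing to a result on random XORSAT. Cooper, Frieze and Pegden~\cite{CFP18} find the
full-rank threshold for random binary vectors of fixed weight. The theorem of~\cite{GL24} also lets
$N$ grow, and we know of no earlier bound that has the right order in both parameters.

\paragraph{Our Result}
We prove the main theorem of~\cite{GL24} in the following form.

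\begin{theorem}\label{thm:main}
Let $d\ge2$ and $N\ge1$. For rank-1 tensors with nonzero entries, Algorithm~\ref{alg:solver} solves
\textbf{Rank-1 Completion} from $m=2d^2N$ samples, and answers $q$ queries in total time
$\lesssim qN+m(dN)^2$.

Conversely, for every $\rho>0$ and every (possibly randomized) estimator that draws fewer than
$\frac15d(N+\log d)$ samples, there is a rank-1 tensor $\cU$ with entries $\pm\rho$ for which
$\|\hat\cU-\cU\|_F\ge\rho\sqrt{d^{N-1}}$ with probability greater than $1/3$.
\end{theorem}

\begin{remark}
Theorem~1.5 of~\cite{GL24} has the same time and error bounds, with $m\lesssim(dN)^2\log d$ in the
first half and $Cd\log dN$ samples, for large $dN$, in the second. It follows from
Theorem~\ref{thm:main} because $d^2N\lesssim(dN)^2\log d$ and $N+\log d\ge\log dN$. The assumption
$d\ge2$ is implicit there, since for $d=1$ the tensor has a single entry. As in~\cite{GL24},
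operations on real numbers, including $\log$ and $\exp$, have unit cost.
\end{remark}

The proof asks only whether one random binary matrix has a nonzero kernel vector over $\GF$. If it
has none, elimination recovers $\cU$. If it has one, that vector flips many signs of $\cU$ without
changing any observation. The tools are standard: the union bound over wrong hypotheses known as
Occam's razor~\cite{BEHW87}, the ordinary coupon collector, and Le Cam's two-point argument.

A finer union bound, using an argument of Odlyzko~\cite{Odl88}, matches the lower bound. It is not
needed for Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:sharp}
Let $d\ge2$, $N\ge1$ and $0<\delta<1$. Given $m\ge dN+d\log(2dN/\delta)$ samples of a rank-1 tensor
$\cU$ with nonzero entries, Algorithm~\ref{alg:solver} returns $\cU$ with probability at least
$1-\delta$.
\end{theorem}

For $\delta=1/3$ this is $O(dN+d\log d)$, which implies the bound $O(dN\log dN)$ conjectured
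in~\cite{GL24}. That paper also asks whether $\Theta(dN\log dN)$ is the threshold for all $N$. It
is not: for $d=2$, say, the threshold is $\Theta(N)$.

\paragraph{Notation}
Logarithms are natural, and $\lesssim$ hides an absolute constant. A tensor is identified with a
vector indexed by $[d]^N$, whose Euclidean norm is $\|\cdot\|_F$. A matrix of zeros and ones acts
over the field of the vector that it multiplies, and $\ker$ always means the kernel over $\GF$. We
put
\[
  r:=1+N(d-1),\qquad\text{so that}\qquad d\le r\le dN<2r .
\]

\section{Nonzero Rank-1 Tensors in Normalized Form}
We first remove the scaling freedom from~\eqref{eqn:rank1}. Dividing each factor by its last
coordinate gives $\cU_i=c\prod_{\ell}(\bv_\ell)_{i_\ell}$ with $(\bv_\ell)_d=1$. This leaves $r$
nonzero parameters: $c$, and the $(\bv_\ell)_a$ with $a<d$.

Accordingly, we label the coordinates of a vector $\bx$ of length $r$ as $x_0$ and $x_{\ell,a}$,
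where $\ell\in[N]$ and $a\in[d-1]$. Let $\bA$ be the $d^N\times r$ matrix of zeros and ones defined by
\[
  (\bA\bx)_i=x_0+\sum_{\ell=1}^N x_{\ell,i_\ell},\qquad\text{with the convention } x_{\ell,d}:=0 .
\]
Let $\bM$ be the $m\times r$ matrix whose $t$-th row is the row of $\bA$ at the $t$-th sampled index.
Writing each parameter as $(-1)^se^z$ gives the following.

\begin{observation}\label{obs:form}
For each rank-1 tensor $\cU$ with nonzero entries, there are $\bs\in\GF^r$ and $\bz\in\R^r$ such that
\[
  \cU_i=(-1)^{(\bA\bs)_i}\exp\big((\bA\bz)_i\big)\qquad\text{for all } i\in[d]^N .
\]
Thus the signs of the samples reveal $\bM\bs$, and their magnitudes reveal $\bM\bz$.
\end{observation}

\begin{algorithm}[ht]
\caption{The solver of~\cite{GL24}, in normalized coordinates}\label{alg:solver}
\begin{algorithmic}[1]
\State Read $\bM$, $\bM\bs$ and $\bM\bz$ off the samples.
\State By Gauss-Jordan, solve $\bM\hat\bs=\bM\bs$ over $\GF$ and $\bM\hat\bz=\bM\bz$ over $\R$.
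\State On query $i$, return $\hat\cU_i=(-1)^{(\bA\hat\bs)_i}\exp((\bA\hat\bz)_i)$.
\end{algorithmic}
\end{algorithm}

The analysis uses two lemmas, proved in the next section. The first also serves the lower bound.

\begin{lemma}\label{lem:distance}
If $\by\in\GF^r$ is nonzero, then at least $d^{N-1}$ entries of $\bA\by$ equal $1$.
\end{lemma}

\begin{lemma}\label{lem:trivial}
If $m=2d^2N$, then $\ker\bM=\{\zero\}$ with probability at least $2/3$.
\end{lemma}

\section{Proofs of Lemma~\ref{lem:distance} and Lemma~\ref{lem:trivial}}

\begin{proof}[Proof of Lemma~\ref{lem:distance}]
Suppose some $y_{\ell,a}=1$. For each of the $d^{N-1}$ ways to fix the coordinates of $i$ other than
$i_\ell$, the entries of $\bA\by$ at $i_\ell=a$ and at $i_\ell=d$ differ, so one of them is $1$. If
all $y_{\ell,a}$ vanish, then $y_0=1$ and every entry is $1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trivial}]
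The entries of $\bM\by$ are $m$ independent uniform draws from those of $\bA\by$. By
Lemma~\ref{lem:distance} and a union bound over $\by\ne\zero$,
\[
  \PP(\ker\bM\ne\{\zero\})\le2^r(1-1/d)^m\le2^{dN}e^{-2dN}<1/3 .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}, Upper Bound}\label{sec:upper}
Elimination on an $m\times r$ system takes $O(mr^2)$ operations and each query takes $O(N)$. This
gives the stated time.

By Lemma~\ref{lem:trivial}, it remains to show that $\hat\cU=\cU$ whenever $\ker\bM=\{\zero\}$. In
that case some $r\times r$ minor of $\bM$ is odd. An odd integer is nonzero, so $\bM$ is injective
over $\R$ as well as over $\GF$. Hence $\hat\bs=\bs$ and $\hat\bz=\bz$, and $\hat\cU=\cU$ by
Observation~\ref{obs:form}. \qed

\section{Proof of Theorem~\ref{thm:main}, Lower Bound}
With few samples, either $\bM$ has too few rows or some slice of the tensor is likely to go unseen.

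\begin{lemma}\label{lem:nontrivial}
If $m<\frac15d(N+\log d)$, then $\ker\bM\ne\{\zero\}$ with probability greater than $2/3$.
\end{lemma}

\begin{proof}
This is clear if $m<r$. Otherwise $dN<2m$, so the hypothesis gives $3m<d\log d$. Since
$m\ge r\ge d$, it follows that $d>e^3>9$.

Let $Z$ count the values in $[d]$ that are not the first coordinate of any sampled index. A given
value is missed with probability
\[
  p=(1-1/d)^m\ge4^{-m/d}\ge d^{-(\log4)/3}\ge d^{-1/2}.
\]
Two given values are both missed with probability $(1-2/d)^m\le p^2$. Hence
$\operatorname{Var}Z\le\EE Z=dp$, and Chebyshev's inequality gives
$\PP(Z=0)\le1/(dp)\le d^{-1/2}<1/3$.

If a value $a<d$ is missed, then column $(1,a)$ of $\bM$ is zero. If $d$ is missed, then columns
$(1,1),\dots,(1,d-1)$ sum to column $0$. In both cases the columns are dependent.
\end{proof}

\begin{proof}[Proof of the lower bound]
Let $m$ be the largest integer below $\frac15d(N+\log d)$. We may give the estimator exactly $m$
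samples, as it is free to ignore some. Draw $\bs\in\GF^r$ uniformly and put
$\cU_i=\rho\,(-1)^{(\bA\bs)_i}$. This is a rank-1 tensor with entries $\pm\rho$.

Condition on the sampled indices and on the estimator's coins, which leaves $\bs$ uniform. Suppose
$\ker\bM$ contains some $\by\ne\zero$, and split $\GF^r$ into the pairs $\{\bs,\bs+\by\}$. The two
tensors of a pair agree on every sample, so they lead to the same $\hat\cU$. By
Lemma~\ref{lem:distance} they are at distance at least $2\rho\sqrt{d^{N-1}}$ from each other, so
one of them is at distance at least $\rho\sqrt{d^{N-1}}$ from $\hat\cU$. By
Lemma~\ref{lem:nontrivial},
\[
  \PP\Big(\|\hat\cU-\cU\|_F\ge\rho\sqrt{d^{N-1}}\Big)\ge\tfrac12\,\PP(\ker\bM\ne\{\zero\})>\tfrac13 .
\]
The left side is an average over $\bs$, so some fixed $\bs$ satisfies the same bound.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Proof of Theorem~\ref{thm:sharp}}
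By Section~\ref{sec:upper}, it suffices to show that $\PP(\ker\bM\ne\{\zero\})\le\delta$. We now take
the union bound over the signs of one factor at a time.

For $\ell\in[N]$, let $V_\ell\subseteq\GF^m$ be the span of all columns of $\bM$ except
$(\ell,1),\dots,(\ell,d-1)$. It contains column $0$, which is the all-ones vector. For
$T\subseteq[d]$, let $\bb_{\ell,T}\in\GF^m$ indicate the sampled indices whose $\ell$-th coordinate
lies in $T$.

Suppose $\bM\by=\zero$ with $\by\ne\zero$. Column $0$ is nonzero, so $T=\{a:y_{\ell,a}=1\}$ is
nonempty for some $\ell$, and $d\notin T$. The equation $\bM\by=\zero$ puts $\bb_{\ell,T}$ in
$V_\ell$. Adding the all-ones vector replaces $T$ by its complement. Therefore
\begin{equation}\label{eqn:bad}
  \bb_{\ell,T}\in V_\ell\qquad\text{for some $\ell\in[N]$ and some $T$ with } 1\le|T|\le d/2 .
\end{equation}

Now fix $\ell$ and a set $T$ of size $k$, where $1\le k\le d/2$. Condition on all coordinates of the
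sampled indices except the $\ell$-th. This fixes $V_\ell$. The entries of $\bb_{\ell,T}$ remain
independent, and each takes either given value with probability at most $1-k/d$. We apply Odlyzko's
argument. A vector of $V_\ell$ is determined by its entries at the pivots of an echelon basis, and
there are at most $dN$ pivots. Once those entries of $\bb_{\ell,T}$ are revealed, membership in
$V_\ell$ prescribes all the others. So
\[
  \PP(\bb_{\ell,T}\in V_\ell)\le(1-k/d)^{m-dN}\le e^{-k(m-dN)/d}\le\Big(\frac{\delta}{2dN}\Big)^k .
\]
There are $N$ choices of $\ell$ and at most $d^k$ sets of size $k$. Hence~\eqref{eqn:bad} has
probability at most $N\sum_{k\ge1}\big(\delta/(2N)\big)^k\le\delta$. \qed

\section{Open Questions}
Our bounds agree up to an absolute constant. The lower bound comes from two obstructions: having
fewer than $r$ equations, and missing a slice. Theorem~\ref{thm:sharp} pays roughly the sum of their
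costs. When $N$ is proportional to $\log d$ the two costs are comparable, and we do not know whether
$(1+o(1))\max\{dN,\,d\log d\}$ samples suffice.

\end{document}
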